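# ESTIMATING AND SAMPLING A PARTIAL p-WASSERSTEIN BARYCENTER IN NEAR-LINEAR TIME IN ANY METRIC SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The α-partial Wasserstein barycenter of $k$ distributions on $n$ points is the measure of mass α that all of them can supply at the least average transport cost. In a general metric space, known approximation algorithms for it take quadratic time or more, even when they may fall short of the target mass by δ.

We show that for fixed $k$ and δ, in every metric space, $n\log^{O(1)}n$ time suffices to estimate the optimal cost within a constant factor and to sample from a solution that meets the estimate. This is optimal up to logarithmic factors, and it is new even for partial transport between two distributions. In $n^{1+\gamma}$ time, the factor can be made polynomial in $k/\delta$. We also prove that a polynomial dependence on $1/\delta$ is necessary for every $p>1$: with $n^{3/2-\gamma}$ distance queries, the factor must be $\Omega(\gamma\,\delta^{-(1-1/p)})$.

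## 1 INTRODUCTION

A Wasserstein barycenter summarizes several distributions by one measure that is cheap to reach from each of them. Since all mass must be transported, a few outliers can dominate the cost. The partial barycenter of Kitagawa & Pass (2015) avoids this by asking each input to supply only a common measure of mass α.

Anonymous (2027) showed that the problem can be approximated efficiently if the output may have mass as small as $\alpha-\delta$. For fixed $k$ and δ, their $O(c)$-approximation in a general metric takes roughly $n^2+n^{1+1/c}$ time. The second term pays for the optimization, and the first for reading and organizing the distances. We ask whether the slack δ makes it unnecessary to read them. It does: a polylogarithmic number of distances per point is enough for a constant factor.

### 1.1 Problem Definition

**Partial barycenter.** Let $\mu_1,\dots,\mu_k$, with $k\ge2$, be probability distributions in a metric space $(\Omega,\mathsf d)$. Their supports $X_1,\dots,X_k$ have total size $n$. A set used as an argument of a function denotes summation, and $|\cdot|$ denotes total mass.

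A *solution* is a finitely supported measure ν together with plans $f_i\ge0$ such that $f_i(X_i,y)=\nu(y)$ and $f_i(x,\Omega)\le\mu_i(x)$. Its mass is $|\nu|$ and its cost is
$$\Big(\frac1k\sum_{i,x,y}f_i(x,y)\,\mathsf d^p(x,y)\Big)^{1/p}.$$
For $p=\infty$, the cost is the largest distance used. Let $\mathrm{OPT}(\alpha)$ be the minimum cost at mass α. For $k=2$, it is within a factor 2 of the α-partial $W_p$ distance.

**Implicit approximation.** The masses are given, and distances between input points are available through unit-cost queries. Nonzero distances lie in $[1,\Delta]$ for a known $\Delta\ge4$. Arithmetic and drawing uniform or exponential random variables take unit time.

For $0<\delta<\alpha$, an *implicit $(\delta,A)$-approximation* consists of:

- a number $v\le A\cdot\mathrm{OPT}(\alpha)$;
- a sampler for a solution of mass in $[\alpha-\delta,\alpha]$ and cost at most $v$. It returns independent tuples $(y,x_1,\dots,x_k)$ in which $(x_i,y)$ has law $f_i/|\nu|$.

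In particular,
$$\mathrm{OPT}(\alpha-\delta)\le v\le A\cdot\mathrm{OPT}(\alpha).\tag{1}$$

A standard example shows what is possible. Take two uniform distributions whose points coincide under a hidden random bijection, with all other distances equal to 1. Distinguishing this from disjoint supports takes $\Omega(n)$ queries, so (1) needs $\Omega(n)$ queries for any finite $A$. Writing down the plans takes $\Omega(n^2)$ queries, so subquadratic algorithms must give implicit output.

### 1.2 Related Work

Le et al. (2022) gave an additive approximation for partial barycenters whose running time is exponential in $k$. Anonymous (2027) obtained the first efficient approximation algorithms. Their general-metric algorithm builds the pair decomposition of Agarwal et al. (2026) in quadratic time. In high-dimensional Euclidean space they obtain a factor $O(c)$ in roughly $n^{1+1/c^2}$ time. Their output is explicit, and their factors do not depend on $k$ or δ.

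In the distance-query model, the weight of a minimum spanning tree can be estimated in near-linear time (Czumaj & Sohler, 2009). Transport without slack needs $\Omega(n^2)$ queries for any constant factor (Bădoiu et al., 2005).

With slack, the closest earlier result is that of Beretta & Rubinstein (2024), who build on Bhattacharya et al. (2023). For two distributions, they estimate the partial transport cost with no multiplicative loss in $n^{2-\Omega_\delta(1)}$ time. Azarmehr et al. (2025) proved that this exponent must approach 2 as δ decreases. Their instances have only distances 1 and 2, so they do not restrict constant-factor approximations.

The near-linear matching estimator of Behnezhad (2021) can be applied to a distance-threshold graph, but it may lose half of the mass. Local algorithms that lose only a δ fraction make a number of queries polynomial in the degree (Yoshida et al., 2009; Cohen & Roghani, 2026), and the degree here is unbounded. We know of no earlier constant-factor algorithm whose exponent stays bounded away from 2 for all fixed δ, even for $k=2$.

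### 1.3 Our Contributions

Put $\Gamma=\delta^{-2}\log^2(k/\delta)$. Both algorithms below work in every metric space, for every $p\in[1,\infty]$ and all $0<\delta<\alpha\le1$. They succeed with probability at least $9/10$. The stated time also bounds the expected time per sample.

**Theorem 1.** *An implicit $(\delta,2^{O(\Gamma)})$-approximation can be computed in expected time*
$$n\,(k\delta^{-1}\log n)^{O(\Gamma)}(\log\log\Delta)^2 .$$

The factor is independent of $n$ and of the metric, but it is very large. It becomes polynomial with slightly more time.

**Theorem 2.** *For every $c\ge1$, an implicit $\big(\delta,O(c\,\Gamma(k/\delta)^{1/p})\big)$-approximation can be computed in expected time $n^{1+1/c}(ck/\delta)^{O(\Gamma)}(\log\log\Delta)^2$.*

The dependence on δ cannot be removed.

**Theorem 3.** *Fix $p\in(1,\infty]$, $\gamma\in(0,\frac12)$ and $0<\delta\le\gamma/5000$. For $k=2$, no algorithm making $O(n^{3/2-\gamma})$ distance queries achieves (1) on every input with probability $2/3$ and*
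$$A=\frac{\gamma}{5000}\,\delta^{-(1-1/p)}.$$

Thus, for fixed $k$, $p>1$ and any time exponent strictly between $1$ and $3/2$, the best possible factor is $\delta^{-\Theta(1)}$ as $\delta\to0$.

Like Anonymous (2027), we use multiplicative weights. We arrange for only $O(\Gamma)$ rounds, each of which needs nearly maximal bipartite matchings. No round is carried out in full. Instead, we sample the history of one point by recursively sampling the earlier histories of its neighbors. This ordinarily multiplies the running time by the degree in every round.

Our main idea is to cancel that growth by running *earlier rounds at larger radii*. Suppose later rounds ask about a point $b$ times, where $b$ is the size of its ball of radius $R$. If matches may have length about $2R$, then inspecting roughly $n/b$ random candidates per request is enough. This in turn generates requests to the preceding round in proportion to the ball sizes at radius $2R$, and the argument repeats.

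Section 2 gives a matching procedure for which this accounting holds point by point, however uneven the ball sizes are. Section 3 proves Theorems 1 and 2, and Section 4 proves Theorem 3.

## 2 A SAMPLING PROCEDURE FOR FRACTIONAL MATCHINGS

Let $U$ be a finite multiset of input points, called *tokens*. Write $B(u,R)$ for the tokens within distance $R$ of $u$, and put $b_R(u)=|B(u,R)|$.

**Kernels.** For $r\ge0$ and $D\ge1$, an *$(r,D)$-kernel* is a symmetric function $K:U\times U\to\mathbb R_{\ge0}$ with weights $w:U\to[1,|U|]$ satisfying two conditions.

**(K1)** For every nonnegative weighting ρ of pairs $e=(x_e,y_e)$ with $\mathsf d(x_e,y_e)\le r$,
$$\sum_{e,e'}\rho(e)\rho(e')\frac{K(x_e,y_{e'})}{\max\{w(x_e),w(y_{e'})\}}\ \ge\ \frac{|\rho|^2}{D|U|}.$$

**(K2)** Given $u$, independent Poisson processes of rates $w(u)$ and $K(u,u')$, $u'\in U$, can be generated in time order at expected cost $O(|U|)$ per unit of simulated time, plus $O(1)$ to start.

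The algorithm never needs the values of $K$ or $w$.

**States.** Let $V,Y\subseteq U$ be disjoint; we call them the two sides. Each token $u$ has a distribution $q_u$ over finitely many *states*, which can be sampled in expected time $c(u)\ge1$. A *type* is a pair $a=(u,\sigma)$, and its mass is $q(a)=q_u(\sigma)$.

Some pairs of types from opposite sides are *compatible*, and this can be tested in constant time. The types of $V$ fall into at most $J$ classes, and types in one class are compatible with the same types of $Y$. A *fractional matching* is a nonnegative weighting of compatible pairs with total weight at most $q(a)$ at each type $a$.

**The procedure.** Fix an $(r,D)$-kernel and $\varepsilon\in(0,1)$. Set $L=DJ^2/\varepsilon^3$ and $\zeta(u)=w(u)/L$. For $a=(u,\sigma)$, the procedure $\mathrm{Run}(a,h)$ handles the following events in increasing time, up to the horizon $h$.

1. At rate $\zeta(u)$, the run stops and returns *retired*.
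2. For each $u'$ on the opposite side, a *proposal* occurs at rate $K(u,u')$. At a proposal at time $t$, draw a fresh state of $u'$, giving a type $a'$. If $a$ and $a'$ are compatible, call $\mathrm{Run}(a',t)$. If that call returns *alive*, stop and return *matched to $a'$*.

A run that reaches its horizon returns *alive*. All calls use independent randomness. A *root run* has $h=\infty$.

This is a continuous, independently resampled version of the local greedy algorithm of Nguyen & Onak (2008). Lemma 2 below is a weighted counterpart of the query bounds of Yoshida et al. (2009) and Behnezhad (2021). Retirement is what permits arbitrary weights.

**Analysis.** Although the runs share no randomness, they describe a single fractional matching.

**Lemma 1.** *There is a fractional matching $M$, supported where $K>0$, such that for types $a$ on either side,*
$$M(a,a')=q(a)\Pr[\text{a root run of }a\text{ is matched to }a'].$$
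*Every fractional matching $f$ that uses only distances at most $r$ satisfies $|f|\le2|M|+2\varepsilon|U|$.*

**Lemma 2.** *Let $c'(u)$ be the expected time of a root run at $u$ whose given state has law $q_u$. Then*
$$\sum_{u\in V\cup Y}w(u)c'(u)=O(L)\Big(|U|^2+\sum_uK(u,U)\,c(u)\Big).$$

Both proofs are in Appendix A.

## 3 APPROXIMATION ALGORITHMS FOR THE PARTIAL BARYCENTER PROBLEM

In this section δ denotes one fourteenth of the permitted slack, so $\alpha>14\delta$.

**Tokens.** Let $N=\lceil n/\delta\rceil$. Form $V_i$ by placing $\lfloor N\mu_i(x)\rfloor$ tokens at each $x\in X_i$. Let $Y$, the set of *centers*, be a separate copy of $V_1$. Let $U$ contain all these tokens, so $|U|\le(k+1)N$.

A *token solution* consists of $\nu:Y\to[0,1]$ and plans $f_i$ with $f_i(V_i,y)=\nu(y)$ and $f_i(x,Y)\le1$. Dividing it by $N$ gives a solution of the original problem. Its *length* is the largest distance it uses. Let $\nu_r^*$ be the largest value of $\nu(Y)$ at length at most $r$.

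Put $r^*=2(k/\delta)^{1/p}\,\mathrm{OPT}(\alpha)$. Then
$$\nu_r^*\ge(\alpha-2\delta)N\qquad\text{if } r\ge\min\{r^*,\Delta\}.\tag{2}$$
To see this, decompose an optimal solution into tuples $(y,x_1,\dots,x_k)$. By Markov's inequality, the tuples with some $\mathsf d(x_i,y)>r^*/2$ have mass at most δ. Remove them. Removing at most $n/N\le\delta$ more mass makes the rest fit into the tokens. Now move each remaining center to $x_1$.

**Binary search.** For a guess $r$, the decision procedure below defines a solution of mass at least $\nu_r^*/N-9\delta$ and length at most $Sr$, where the stretch $S$ depends on the kernels. We estimate its mass within δ, and accept $r$ if the estimate $\hat m$ is at least $\alpha-12\delta$. Every guess satisfying (2) is accepted. Every accepted solution has mass at least $\alpha-13\delta$.

First test $r=0$, and stop if it is accepted. Otherwise $r^*\ge1$, because $\nu^*_r$ is constant on $[0,1)$. Binary search on $0,1,2,4,\dots,2^{\lceil\log_2\Delta\rceil}$ then finds an accepted guess whose predecessor is rejected. In either case $r\le2r^*$.

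Return $v=Sr$, and scale the solution by $\min\{1,\alpha/(\hat m+\delta)\}$. Its mass then lies in $[\alpha-13\delta,\alpha]$, and the approximation factor is
$$A=4S(k/\delta)^{1/p}.\tag{3}$$

**An iterative decision procedure.** Set
$$\theta=\frac\delta k,\qquad \Lambda=2\big(\lfloor\log_2(1/\theta)\rfloor+1\big),\qquad \eta=\frac\delta\Lambda,\qquad T=\Big\lceil\frac{\ln 8k}{\eta\delta}\Big\rceil=O(\Gamma).$$
We use $(r,D)$-kernels $(K_t,w_t)$ for $1\le t\le T$, and weights $w_0:U\to[1,|U|]$, such that
$$w_t(u)\le w_{t-1}(u)\qquad\text{and}\qquad K_t(u,U)\le w_{t-1}(u).\tag{4}$$

A state records the tokens to which its owner has been matched in each round. A state of $x\in V_i$ also has a *price* π, initially $1/k$. A state of a center also has a probability vector $(\omega_0,\dots,\omega_k)$, initially uniform.

Round $t$ has one instance of Section 2 for each $i\in\{1,\dots,k\}$ and each $\ell\in\{0,\dots,\Lambda/2-1\}$. Its sides are $V_i$ and $Y$, its kernel is $(K_t,w_t)$, and its states are those after round $t-1$. Two types are compatible if
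$$\lfloor\omega_i/\theta\rfloor-\lceil\pi/\theta\rceil\ge2^\ell .$$
We take $\varepsilon=\delta/(8k^2)$. Prices stay in $(0,2]$, so we may take $J=\lceil2/\theta\rceil$.

To sample a state after round $t$, first sample a state after round $t-1$. Perform an independent root run from it in every instance that contains its token, and record the matches. Then update the state as follows.

- For $x\in V_i$, let λ be twice the number of new matches. Multiply π by $1+\eta(\lambda-1)$.
- For a center, let $\lambda_i$ be twice the number of new matches to $V_i$, and let $\lambda_0=1$. Multiply each $\omega_i$ by $1-\eta\lambda_i$ and renormalize.

Let bars denote averages over the $T$ rounds. The *value* of a final state of a center is $\min_{0\le i\le k}\bar\lambda_i/(1+4\delta)$, which lies in $[0,1]$. If it is positive, choose for each $i\ge1$ a uniformly random recorded match $x_i\in V_i$. Define
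$$\nu(y)=\mathbb E[\text{value}],\qquad f_i(x,y)=\mathbb E\big[\text{value}\cdot\mathbf 1\{x_i=x\}\big],$$
where the expectations refer to the center $y$.

**Analysis.** Appendix B proves the following.

**Lemma 3.** *These formulas define a token solution with $\nu(Y)\ge\nu_r^*-9\delta N$. It uses only pairs on which some $K_t$ is positive. If $c_T(y)$ is the expected time to sample a final state of $y$, then*
$$\frac1N\sum_{y\in Y}c_T(y)\le N(kD/\delta)^{O(T)}.$$

Pad $Y$ to size $N$ with dummies of value zero. The value of a random center is then an unbiased estimate of the mass. By Hoeffding's inequality, $O(\delta^{-2}\log\log\Delta)$ trials per guess make all $O(\log\log\Delta)$ estimates accurate with probability $9/10$.

Accepting a trial with probability equal to its value, and returning $(y,x_1,\dots,x_k)$, gives the required sampler. For the returned guess, it uses at most $1/\delta$ trials in expectation.

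**Choosing the kernels.** Appendix C proves the next two lemmas.

**Lemma 4.** *For every $R\ge0$, the function $K(u,u')=\mathbf 1\{\mathsf d(u,u')\le2R+3r\}$ with weights $w=b_R$ is an $(r,O(\log^2|U|))$-kernel.*

**Lemma 5.** *For every integer $h\ge1$, there is an $(r,h^2|U|^{2/h})$-kernel with $w\equiv1$ and $K(u,U)=1$ that vanishes at distances above $4hr$.*

For Theorem 1, put $R_T=0$ and $R_{t-1}=2R_t+3r$. Use Lemma 4 with $R=R_t$ in round $t$, and set $w_0=b_{R_0}$. Then $K_t(u,U)=b_{R_{t-1}}(u)=w_{t-1}(u)$, so (4) holds. The length is at most $R_0\le3\cdot2^Tr$. Equation (3) and Lemma 3 give Theorem 1.

For Theorem 2, use Lemma 5 in every round with $h=\lceil CcT\rceil$, where $C$ is a large absolute constant. Then $S=4h$, and the factor $|U|^{O(T/h)}$ arising in Lemma 3 is at most $|U|^{1/c}$. Theorem 2 follows.

## 4 A LOWER BOUND

We construct two random instances. In the YES instance, surplus mass can be passed along a long chain of unit steps. In the NO instance, the chain is broken in the middle. Each link of the chain is hidden among many other edges.

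Hiding successive links follows Behnezhad et al. (2023). Placing the graph inside an independent random supergraph follows the pseudo-edges of Azarmehr et al. (2025). The additional difficulty here is that the concealing edges must not let the surplus escape along short paths.

Notation in this section and Appendix D is independent of Sections 2 and 3. Asymptotics are for $n\to\infty$ with γ and δ fixed. Set
$$m=\Big\lfloor\frac1{100\delta}\Big\rfloor,\qquad s=\Big\lfloor\frac{\gamma(m-1)}{10}\Big\rfloor,\qquad \beta=\frac1{20m},\qquad g=n^{\gamma/(10s)}.$$
Then $\delta\le\beta/5$, $s\ge\gamma/(2000\delta)$ and $g^{m-1}\ge n$.

**Sites.** A *site* holds a charge in $\{0,+,-\}$ and a height in $\{0,\dots,s\}$. Under the law $P$ these are independent. Each nonzero charge has probability β, and height $j$ has probability proportional to $(\beta/m)^j$.

Define a Markov chain $Q$ on sites. The height increases by one with probability $\beta/(4m)$ and decreases by one with probability $1/4$. Moves out of range are rejected. The charge is unchanged unless the height is $s$ both before and after the step, in which case it is redrawn from its law. The chain is reversible with respect to $P$. Fix a constant $\kappa>0$ such that $\kappa Q(a,a')\le P(a')/2$ for all $a,a'$.

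**The graph.** Give each of $n$ vertices an independent *profile* $a(v)\sim P^{\otimes m}$. Its *color* is the charge at site 1.

Let $S_0$ be the identity on profiles. For $1\le j<m$, let $S_j$ swap sites $j$ and $j+1$. In the YES instance, $S_m$ negates the charge at site $m$. In the NO instance, $S_m$ is the identity. This is the only difference between the instances.

Draw an independent Erdős–Rényi graph $G^+$ with edge probability $g^2/n$. Independently give each vertex pair a label, equal to each of $1,\dots,m$ with probability $1/g$ and to 0 otherwise. Given the profiles and labels, a pair $vv'$ with label $j$ is independently *kept* with probability
$$\prod_{i=1}^m\frac{\kappa\,Q\big((S_ja(v))_i,\ a(v')_i\big)}{P(a(v')_i)}.\tag{5}$$
This expression is symmetric in $v$ and $v'$, because $Q$ is reversible and commutes with negation. Let $G$ consist of the kept edges of $G^+$.

The metric is $\mathsf d=\min\{\mathrm{dist}_G,s\}$. Before normalization, $\mu_1$ gives weight 2 to vertices of color $+$ and weight 1 to the others. The measure $\mu_2$ does the same for color $-$. Put $\alpha=1-\beta/5$.

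**Analysis.** Appendix D proves the following two statements.

**Lemma 6.** *With probability $1-o(1)$, the YES instance has $\mathrm{OPT}(\alpha)\le1$, and the NO instance has $\mathrm{OPT}(\alpha-\delta)\ge\delta^{1/p}s/2$.*

**Lemma 7.** *For an algorithm that sees all colors and makes $O(n^{3/2-\gamma})$ distance queries, the output laws on the two instances have total variation distance $o(1)$.*

The factor $A$ in Theorem 3 is less than $\delta^{1/p}s/2$. By Lemma 6, an estimate satisfying (1) would distinguish the instances, contradicting Lemma 7. This proves Theorem 3.

## 5 CONCLUSION

With a fixed mass slack, partial barycenters can be estimated and sampled within a constant factor in near-linear time in every metric. Three questions remain open:

1. Can the polynomial factor of Theorem 2 be obtained in the time of Theorem 1?
2. For $p=1$, can the factor be independent of δ?
3. Does Theorem 3 extend to $n^{2-\gamma}$ queries?

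## A ANALYSIS OF THE PROCEDURE FROM SECTION 2

Every run terminates almost surely. Indeed, horizons decrease along a chain of calls. If $C$ bounds the total proposal rate, a run with finite horizon $h$ therefore has at most $(Ch)^j/j!$ descendants at depth $j$ in expectation. A root run stops by its finite retirement time.

Extend $K$, $w$ and ζ to types, setting $K(a,a')=0$ for incompatible types. Let
$$z_t(a)=q(a)\Pr[\mathrm{Run}(a,t)\text{ returns alive}].$$
Proposals succeed independently, so those that succeed with type $a'$ form a Poisson process of rate $K(a,a')z_t(a')$. Hence
$$-\dot z_t(a)=z_t(a)\Big(\zeta(a)+\sum_{a'}K(a,a')z_t(a')\Big).\tag{6}$$

*Proof of Lemma 1.* The probability that a root run of $a$ is matched to $a'$, multiplied by $q(a)$, is
$$M(a,a')=\int_0^\infty K(a,a')\,z_t(a)\,z_t(a')\,dt .$$
This is symmetric, and its marginal $M(a)$ is at most $q(a)$. The first assertion follows.

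Let $z^-(a)=\max\{0,\,q(a)-M(a)-\varepsilon q(a)\}$. For $t\le\varepsilon/\zeta(a)$, retirement by time $t$ has probability at most ε. Thus $z_t(a)\ge z^-(a)$ for these $t$, and
$$M(a,a')\ge\frac{\varepsilon L\,K(a,a')\,z^-(a)\,z^-(a')}{\max\{w(a),w(a')\}}.\tag{7}$$

Decrease $f$ until its marginals are at most $z^-$. The resulting ρ satisfies $|\rho|\ge|f|-2|M|-\varepsilon|U|$. Restrict ρ to the class of $V$-types that carries the most weight, obtaining $\rho'$ with $|\rho'|\ge|\rho|/J$.

Every $V$-type used by $\rho'$ is compatible with every $Y$-type used by it. Summing (7) and applying (K1) gives
$$|U|\ge|M|\ge\frac{\varepsilon L|\rho'|^2}{D|U|}\ge\frac{|\rho|^2}{\varepsilon^2|U|}.$$
Therefore $|\rho|\le\varepsilon|U|$. ∎

*Proof of Lemma 2.* Start one root run at every $u\in V\cup Y$. Count it and all its descendants with weight $\zeta(u)$. Let $A_t(a)$ be the expected weighted number of runs of type $a$ that are still active when their own clock reads $t$. We claim that
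$$A_t(a)\le-\dot z_t(a).\tag{8}$$

Let $A_t^{(j)}$ count only runs at depth less than $j$, so $A^{(0)}=0$. A run of type $a$ with horizon above $t$ is active at $t$ with probability $z_t(a)/q(a)$. It is either a root or was created by a proposal at a time above $t$. Therefore
$$A^{(j+1)}_t(a)=z_t(a)\Big(\zeta(a)+\sum_{a'}K(a',a)\int_t^\infty A^{(j)}_\tau(a')\,d\tau\Big).$$
If $A^{(j)}$ satisfies (8), the integral is at most $z_t(a')$. By (6) and the symmetry of $K$, the function $A^{(j+1)}$ then satisfies (8) too. Monotone convergence proves the claim.

Integrate (8) and sum over the states of $u$. The expected weighted simulated time spent at any one token is at most 1. By (K2), generating events costs $O(|U|^2)$ in total.

The expected weighted number of proposals to $u'$ is at most $K(U,u')$. Each uses a fresh sample of expected cost $c(u')$, plus constant overhead. Starting the roots costs $O(|U|^2)$. Multiplying by $L$ changes the weights from ζ to $w$. ∎

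## B ANALYSIS OF THE ALGORITHM FROM SECTION 3

*Proof of Lemma 3.* Superscripts denote rounds. The quantities $\pi^t$ and $\omega^t$ are those at the start of round $t$. All loads λ lie in $[0,\Lambda]$, and $\eta\Lambda=\delta$.

**Feasibility.** A type with price at least 1 has no compatible partner, so its price decreases. A smaller price grows by a factor of at most $1+\delta$. Thus prices stay in $(0,2]$.

Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, every history of $x\in V_i$ satisfies
$$\ln2k\ge\sum_t\ln\big(1+\eta(\lambda^t-1)\big)\ge\eta T\big((1-\delta)\bar\lambda-(1+\delta)\big).$$
Hence $\bar\lambda\le(1+2\delta)/(1-\delta)\le1+4\delta$.

A center has $T\bar\lambda_i/2$ recorded matches to $V_i$. Each therefore receives an expected share of at most $2/(T(1+4\delta))$ of its value. By Lemma 1, the expected number of times $y$ records $x$ equals the expected number of times $x$ records $y$. Consequently,
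$$f_i(x,Y)\le\frac{\mathbb E\,\bar\lambda(x)}{1+4\delta}\le1.$$
The identity $f_i(V_i,y)=\nu(y)$ and the assertion about the pairs used are immediate.

**Mass.** Let $(\nu^*,f^*)$ attain $\nu_r^*$. Fix a round and an index $i$. Extend $f_i^*$ to types by giving the pair $((x,\sigma),(y,\sigma'))$ weight $f_i^*(x,y)q_x(\sigma)q_y(\sigma')$. Let $M_\ell$ be the matching of instance $(i,\ell)$.

The integer $I=\lfloor\omega_i/\theta\rfloor-\lceil\pi/\theta\rceil$ is at most $1/\theta$, so $I\le\sum_\ell2^\ell\mathbf 1\{I\ge2^\ell\}$. Also $\theta I\le\omega_i-\pi\le\theta I+2\theta$. Apply Lemma 1 to the part of $f_i^*$ on which $I\ge2^\ell$. Since $\sum_\ell2^\ell\theta\le2$,
$$\begin{aligned}
\langle f_i^*,\omega_i-\pi\rangle
&\le2\theta N+\sum_\ell2^\ell\theta\,\big(2|M_\ell|+2\varepsilon|U|\big)\\
&\le2\theta N+4\varepsilon|U|+\Big\langle2\sum_\ell M_\ell,\ \omega_i-\pi\Big\rangle .
\end{aligned}$$
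The last term equals $\sum_y\mathbb E[\omega_i\lambda_i]-\sum_{x\in V_i}\mathbb E[\pi\lambda]$. The left side is at least $\sum_y\nu^*(y)\mathbb E\,\omega_i-\sum_{x\in V_i}\mathbb E\,\pi$.

Sum over $i\ge1$, and add the inequalities $\mathbb E[\omega_0\lambda_0]\ge\nu^*(y)\mathbb E\,\omega_0$. This gives
$$\sum_y\mathbb E\langle\omega^t,\lambda^t\rangle\ \ge\ \nu_r^*-3\delta N+\sum_x\mathbb E\big[\pi^t(\lambda^t-1)\big].\tag{9}$$

The price terms telescope:
$$\sum_t\pi^t(\lambda^t-1)=\frac{\pi^{T+1}-\pi^1}{\eta}\ge-\frac1{k\eta}.$$

For the centers we use the usual multiplicative-weights calculation (Arora et al., 2012). Start with unnormalized weights equal to 1. Their final sum is at most $(k+1)\exp(-\eta\sum_t\langle\omega^t,\lambda^t\rangle)$. The final weight of $i$ is at least $\exp(-\eta(1+\delta)T\bar\lambda_i)$. Thus
$$\frac1T\sum_t\langle\omega^t,\lambda^t\rangle\le(1+\delta)\min_i\bar\lambda_i+\frac{\ln(k+1)}{\eta T}.$$

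There are at most $kN$ priced tokens and at most $N$ centers. Moreover, $1+\ln(k+1)\le\ln8k\le\delta\eta T$. Averaging (9) over the rounds gives
$$(1+\delta)(1+4\delta)\,\nu(Y)\ge\nu_r^*-4\delta N,$$
and hence $\nu(Y)\ge\nu_r^*-9\delta N$.

**Time.** Let $c_t(u)$ be the expected time to sample a state of $u$ after round $t$. Put $\Phi_t=\sum_uw_t(u)c_t(u)$.

A round has $k\Lambda/2$ instances, and $L=D(k/\delta)^{O(1)}$. Lemma 2 and (4) give
$$\Phi_t\le(kD/\delta)^{O(1)}\big(\Phi_{t-1}+|U|^2\big).$$
Since $\Phi_0=O(k|U|^2)$ and $w_T\ge1$, we obtain $\sum_yc_T(y)\le\Phi_T\le N^2(kD/\delta)^{O(T)}$. ∎

## C CONSTRUCTION OF THE KERNELS

*Proof of Lemma 4.* For (K2), generate uniformly random tokens at total rate $|U|$ and retain those within the relevant radius. Use separate streams for $K$ and $w$.

For (K1), group the pairs $e$ by the power of two $b$ for which $b\le b_{R+r}(x_e)<2b$. Let $\rho'$ be the heaviest group, so $|\rho'|\ge|\rho|/(1+\log_2|U|)$.

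Put $B_e=B(x_e,R+r)$. Both $B(x_e,R)$ and $B(y_e,R)$ lie in $B_e$, so both endpoints have weight less than $2b$. By Cauchy–Schwarz,
$$\sum_{e,e'}\rho'(e)\rho'(e')\,|B_e\cap B_{e'}|=\sum_{z\in U}\Big(\sum_{e:\,z\in B_e}\rho'(e)\Big)^2\ge\frac{b^2|\rho'|^2}{|U|}.$$
If $B_e$ meets $B_{e'}$, then $\mathsf d(x_e,y_{e'})\le2R+3r$. Therefore $|B_e\cap B_{e'}|\le2b\,K(x_e,y_{e'})$. The sum in (K1) is thus at least $|\rho'|^2/(4|U|)$. ∎

*Proof of Lemma 5.* For $0\le j<h$, let $P_j(u,\cdot)$ be the uniform distribution on $B(u,(2j+1)r)$. Define
$$K(u,u')=\frac1h\sum_{j,z}\frac{P_j(u,z)P_j(u',z)}{P_j(U,z)}.$$
This is symmetric, has row sums 1, and vanishes at distances above $4hr$.

For (K1), we use ball growing (Awerbuch, 1985). If $\mathsf d(x,y)\le r$, some $j<h$ satisfies $b_{(2j+2)r}(x)\le|U|^{1/h}b_{2jr}(x)$. The balls of radius $(2j+1)r$ around $x$ and $y$ both contain $B(x,2jr)$ and lie in $B(x,(2j+2)r)$. Hence
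$$\sum_z\min\{P_j(x,z),P_j(y,z)\}\ge|U|^{-1/h}.$$
Put $s_j(z)=\sum_e\rho(e)\min\{P_j(x_e,z),P_j(y_e,z)\}$. Since $\sum_{j,z}P_j(U,z)=h|U|$, Cauchy–Schwarz bounds the sum in (K1) from below by
$$\frac1h\sum_{j,z}\frac{s_j(z)^2}{P_j(U,z)}\ge\frac{|\rho|^2\,|U|^{-2/h}}{h^2|U|}.$$

For (K2), it suffices to sample from $K(u,\cdot)$ in expected time $O(|U|)$. Choose $j$ uniformly and put $R=(2j+1)r$. List $B(u,R)$, choose $z$ uniformly from it, and list $B(z,R)$.

Now repeat the following trial. Choose $u'$ uniformly from $B(z,R)$, and draw uniform tokens until one lies in $B(u',R)$. Accept $u'$ if that token is $z$. Given $u'$, acceptance has probability $1/b_R(u')$, and the expected number of draws is $|U|/b_R(u')$. The accepted token therefore has law $P_j(\cdot,z)/P_j(U,z)$. By Wald's identity, the expected total number of draws is $|U|$. ∎

## D ANALYSIS OF THE LOWER BOUND

### D.1 The Gap Between the Instances

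*Proof of Lemma 6.* There are constantly many profiles. With probability $1-o(1)$, each occurs its expected number of times up to $o(n)$. Both measures then have total weight $(1+\beta+o(1))n$ before normalization.

Let $C_i^\pm$ be the set of vertices whose only nonzero charge is $\pm$, at site $i$. Each such class has probability $\beta'=\beta(1-2\beta)^{m-1}\in[0.9\beta,\beta]$.

In the YES instance, consider the chain
$$C_1^+,\dots,C_m^+,\ C_m^-,\dots,C_1^- .$$
Some $S_j$ maps the profiles of each class bijectively to those of the next, preserving probabilities. Since $Q$ has positive diagonal, vertices with profiles $a$ and $S_ja$ are adjacent in $G$ independently with probability $\Omega(g/n)$.

A union bound over at most $4^n$ pairs of sets shows that, with probability $1-o(1)$, any $n/g^{1/3}$ vertices of profile $a$ have an edge to any $n/g^{1/3}$ vertices of profile $S_ja$. Taking maximal matchings, consecutive classes can be matched except for $o(n)$ vertices.

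Send one unit along each matching edge, in the direction of the chain. Match as much of the remaining weight as possible in place. This uses all but $o(n)$ of the extra weight on $C_1^+$ and $C_1^-$, so at most $(0.1\beta+o(1))n$ weight is unmatched. After normalization, mass α moves distance at most 1. Thus $\mathrm{OPT}(\alpha)\le1$.

In the NO instance, let $Z'=\bigcup_iC_i^+$. Let $Z\subseteq Z'$ consist of the vertices whose heights are all zero. Along an edge of $G$, the maximum height changes by at most one, and the charges are merely permuted unless some height is $s$. Hence every vertex at distance less than $s$ from $Z$ lies in $Z'$.

All heights are zero with probability at least $1-\beta$, independently of the charges. Consequently,
$$\mu_1(Z)-\mu_2(Z')\ge\frac{(1-\beta)(m+1)\beta'-m\beta'}{1+\beta}-o(1)\ge0.7\beta .$$
Every plan between $\mu_1$ and $\mu_2$ of mass $\alpha-\delta\ge1-0.4\beta$ must therefore move mass at least $0.3\beta\ge\delta$ a distance $s$. Composing the two plans of a barycenter gives such a plan. The triangle inequality and convexity yield $\mathrm{OPT}(\alpha-\delta)\ge\delta^{1/p}s/2$. ∎

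### D.2 The Queries Reveal a Forest

We prove Lemma 7 in this subsection and the next. We may fix the algorithm's random choices.

Call a path *short* if it has fewer than $s$ edges. We strengthen the oracle as follows. It maintains a revealed graph $F\subseteq G^+$, initially empty. On a query $(v,v')$, it repeatedly takes the first short $v$–$v'$ path of $G^+$, in a fixed order, that is not contained in $F$. It adds this path to $F$ and reveals which of its edges are kept. Once no such path remains, $\mathsf d(v,v')$ is determined.

An *ear* is a short path of $G^+$ with distinct ends in $V(F)$, no interior vertex in $V(F)$, and no edge in $F$. Put $H=n^{1/2-\gamma/2}$. Stop with *failure* if any of the following occurs:

- $F$ has more than $H$ vertices;
- $F$ has a vertex of degree above $2g^2$;
- a path about to be added contains an ear.

Before failure, each added path either forms a new component or attaches at most two pendant paths. Thus $F$ grows by adding new roots and new leaves.

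We show that failure has probability $o(1)$. Condition on the profiles, labels and keep decisions of all pairs, which are independent of $G^+$. A transcript says that the edges of $F$ are present and that certain other paths are absent. The latter is a decreasing event in the remaining edges.

Harris's inequality (Harris, 1960) states that an increasing event and a decreasing event are negatively correlated under a product measure. Hence any $j$ specified edges outside $F$ are all present with conditional probability at most $(g^2/n)^j$. Between two given vertices, the expected number of short paths using only such edges is at most
$$p_0=sg^{2s}/n=O(n^{\gamma/5-1}).$$

Every ear was already an ear when the later of its two ends entered $F$. There are at most $H$ additions before failure, and each brings at most $s$ new vertices. The probability that an ear ever arises is therefore at most $sH^2p_0=o(1)$.

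A newly revealed path without an ear either avoids $F$, has one pendant part, or has two. At most $(2g^2)^s$ vertices are joined to a given vertex by short paths in $F$. A query therefore reveals such a path with conditional probability at most
$$p_0+(2g^2)^sp_0+H(2g^2)^sp_0^2=O(n^{2\gamma/5-1}).$$
The expected number of revealed vertices is $O(n^{1/2-3\gamma/5})=o(H)$. Finally, $G^+$ has maximum degree at most $2g^2$ with probability $1-o(1)$. This bounds all three causes of failure.

### D.3 The Forest Does Not Distinguish the Instances

Now condition on $G^+$ and the colors, whose joint law is the same in both instances. Until failure, the algorithm is playing a game with at most $H+s$ moves. Each move adds a fresh root or leaf of a prescribed color. For a leaf, it also reveals whether the new edge is kept.

Consider the *free game*, in which each new profile is drawn from $P^{\otimes m}$ and its color is revealed. Repeating a move until the desired color appears simulates the first game, with at most $20m$ attempts per move in expectation. It therefore suffices to prove that $\sqrt n$ moves of the free game distinguish the instances with advantage $o(1)$.

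**Generating a leaf.** Let
$$Q'(a,a')=\frac{P(a')-\kappa Q(a,a')}{1-\kappa}.$$
This is a Markov kernel with positive entries. By (5), a child $v'$ of $v$ can be generated as follows.

Draw the label $j$. Independently let each site *pass* with probability κ. Draw $a(v')_i$ from $Q((S_ja(v))_i,\cdot)$ if site $i$ passes, and from $Q'((S_ja(v))_i,\cdot)$ otherwise. The edge is kept exactly when all sites pass. We reveal all pass decisions to the player.

Let φ be the map on sites that increases the height by one if it is below $s$, and otherwise sets the charge to zero. Both $Q(a,\varphi(a))$ and $Q'(a,\varphi(a))$ are at least some constant $\kappa'\in(0,1)$.

We may therefore *mark* each non-root cell $(v',i)$ independently with probability $\kappa'$. A marked cell applies φ to its input. An unmarked cell uses the residual kernel, with private randomness. After $s+1$ successive marked cells, the site has charge zero and height $s$, whatever the original input was.

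**Tracing a color.** We evaluate colors lazily, as in coupling from the past (Propp & Wilson, 1996). A non-root cell at site $i$ takes its input from one cell of the parent, at site $i-1$, $i$ or $i+1$. To find that cell, we need only test whether the label is a nonzero member of $\{i-1,i\}$.

To find a new vertex's color, start at its first cell and follow inputs backward, inspecting marks. Stop at a root or after $s+1$ successive marked cells. Call this sequence a *trace*. The color is determined by the label tests and the randomness of the visited cells, and nothing else is exposed.

Use the same randomness for both instances. Their transcripts agree unless some trace visits site $m$. We bound the probability of this event in the NO instance.

Call a cell *new* if no earlier trace visited it. After an old unmarked cell, a trace repeats an earlier trace and meets no new cells. Thus, if $s+1$ successive new cells of a trace are marked, all old cells between them are marked too, and the trace stops.

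Marks of new cells are independent of the past. For a large constant $C$, a trace therefore meets more than $C\log n$ new cells with probability at most $1/n$. We abort if this happens, which has total probability $o(1)$.

Up to that point, let $N_i$ count the visited cells at site $i$, with $N_{m+1}=0$. Let $E_j$ count the edges found to have label $j\ge1$. A test for label $j$ that has not been made before on that edge succeeds with conditional probability at most $(1/g)/(1-m/g)\le2/g$. Such tests are made only from sites $j$ and $j+1$, so
$$\mathbb E\,E_j\le\frac2g\,\mathbb E\,[N_j+N_{j+1}].\tag{10}$$

A trace enters a site $i\ge2$ only across an edge with label $i-1$ or $i$. Its continuation is determined by that edge and by its current number of successive marks, which lies in $\{0,\dots,s\}$. Only the first trace with a given edge and count can go on to meet new cells. Hence
$$N_i\le O(\log n)\,(E_{i-1}+E_i)\qquad(i\ge2).\tag{11}$$

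Put $M_i=\max_{j\ge i}\mathbb E\,N_j$. Then $M_1\le\sqrt n$, and (10) and (11) give $M_i\le O(\log n/g)\,M_{i-1}$ for $i\ge2$. Since $g^{m-1}\ge n$,
$$\Pr[N_m>0]\le M_m\le\sqrt n\,\big(O(\log n)/g\big)^{m-1}=o(1).$$
The two transcripts therefore agree with probability $1-o(1)$. Together with Appendix D.2, this proves Lemma 7. ∎
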